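# Second-order error estimates for a Neumann interface control problem discretized by immersed finite elements on uniform meshes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear-quadratic control problem in a convex polygon. The diffusion coefficient is piecewise constant, and the box-constrained control is the flux jump across a closed $C^2$ interface. The state and adjoint state are approximated by conforming linear immersed finite elements on quasi-uniform meshes with no obtuse triangles at the interface. The control is either piecewise constant and postprocessed, or variationally discretized. For this method Zhang, Ito and Li obtained the order $3/2$ in the $L^2$ norms. We prove the order $2$, without a logarithmic factor, for the control, the state and the adjoint state, provided that near the interface the mesh is uniform and the desired state is Hölder continuous. No assumption on the active set is needed. Without uniformity of the mesh, the bound is $h^2|\ln h|^{1/2}$. An example shows that the order $2$ is optimal and that, on general meshes, the logarithm cannot be removed from the control error.

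**Keywords:** interface control, immersed finite element, postprocessing, variational discretization, superconvergence.

**AMS:** 49J20, 49M25, 65N15, 65N30.

## 1 Introduction

In a body made of two materials, the quantity that can be influenced is often the exchange of heat or mass along the contact surface. This leads to an optimal control problem for an elliptic equation with a discontinuous coefficient, in which the control is the jump of the flux. The state then has a kink along the interface, and the control bounds produce further kinks in the control.

Unfitted methods solve interface problems on meshes that ignore the interface. In the immersed finite element method (IFEM) of Li, Lin and Wu [15], the shape functions on cut triangles are adapted to the homogeneous jump conditions. Gong, Li and Li [6] treat nonhomogeneous jumps by adding a correction function.

Two analyses of unfitted methods for this control problem are closest to ours. Yang, Wang and Xie [20] combined a Nitsche method with variational discretization [9] and proved the order $3/2$. Zhang, Ito and Li [21, Theorems 4.3 and 4.7] used the conforming IFEM on uniform meshes, with postprocessing [16] or variational discretization, and obtained the same order. Their postprocessing result assumes that the cells on which the optimal control $u^*$ is not $H^2$ have total length $O(h)$. Their bounds also contain the $H^3$ norm of a lifting of $u^*$, which is infinite when $u^*$ has a kink. The computations in both papers show the order $2$.

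The obstacle is the error of the adjoint state in $L^2$ of the interface. Even for problems with a constant coefficient, the corresponding estimates known to us contain logarithms. For Neumann boundary control, Apel, Pfefferer and Rösch [1] obtained $h^2|\ln h|^{3/2}$ on suitably graded meshes of polygons. Pfefferer and Vexler [17] obtained $h^2|\ln h|$ in convex polyhedra with edge angles below $2\pi/3$. For controls on a curve in three dimensions, Leykekhman and Vexler [14] obtained $h^2|\ln h|^3$.

In this paper we prove, for the problem and the uniform meshes of [21], that
$$
\|u^*-\tilde u_h^*\|_{L^2(\Gamma)}+\|y^*-y_h^*\|_{L^2(\Omega)}+\|p^*-p_h^*\|_{L^2(\Gamma)}+\|p^*-p_h^*\|_{L^2(\Omega)}\le Ch^2 .
$$
As in [21], the interface $\Gamma$ is $C^2$, the source is in $L^2$ and the desired state is Hölder continuous. Both additional hypotheses on $u^*$ are removed. We require that the triangles meeting $\Gamma$ are not obtuse, which holds for Cartesian meshes. On general quasi-uniform meshes of this kind we obtain $h^2|\ln h|^{1/2}$. We show that the control error can be this large on a Cartesian grid whose diagonals are not all parallel.

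The use of the distance to $\Gamma$ as a weight follows [17], and by itself it leaves a logarithm. To remove the logarithm we expand the interpolation error along edges, as in classical superconvergence theory [3]. The leading term is the integral of a product of second derivatives of the adjoint state and of a dual solution. We bound it by a planar form of Dahlberg's bilinear estimate [5]. The kinks of the control are handled by the fact that truncation preserves bounded variation of the derivative, see Savaré [18].

Section 2 contains the model problem and the regularity results. Section 3 describes the discretization. The error estimates are proved in Section 4 and their sharpness in Section 5. Section 6 concludes the paper.

## 2 Model problem

### 2.1 Constraint equation

Let $\Omega\subset\mathbb R^2$ be a convex polygon and $\Gamma\subset\Omega$ a $C^2$ Jordan curve. Its interior is $\Omega^-$, we put $\Omega^+=\Omega\setminus\overline{\Omega^-}$, and the unit normal $\mathbf n$ points into $\Omega^+$. Let $\beta=\beta^\pm>0$ be constant in $\Omega^\pm$, and let $[v]=v^--v^-{}^{\!}+v^--v^+=v^--v^+$ denote the jump on $\Gamma$. The state equation is
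$$
-\nabla\cdot(\beta\nabla y)=f\ \text{ in }\Omega\setminus\Gamma,\qquad [y]=0,\quad[\beta\partial_{\mathbf n}y]=u\ \text{ on }\Gamma,\qquad y=0\ \text{ on }\partial\Omega. \tag{2.1}
$$

Derivatives are always taken separately in $\Omega^+$ and $\Omega^-$. We write $\|\cdot\|_D$ for the norm of $L^2(D)$ and omit the index if $D=\Omega$. The inner products of $L^2(\Omega)$ and $L^2(\Gamma)$ are $(\cdot,\cdot)$ and $\langle\cdot,\cdot\rangle$, and $a(y,v)=(\beta\nabla y,\nabla v)$. The weak solution of (2.1) is $y=Af+Su$, where $Af,Su\in H_0^1(\Omega)$ satisfy
$$
a(Af,v)=(f,v),\qquad a(Su,v)=\langle u,v\rangle\qquad\forall v\in H^1_0(\Omega).
$$
In particular $(Su,f)=\langle u,Af\rangle$.

**Lemma 2.1** ([4, Theorem 2.1]). *For $f\in L^2(\Omega)$ and $u\in H^{1/2}(\Gamma)$,*
$$
\|Af+Su\|_{H^2(\Omega^\pm)}\le C\big(\|f\|+\|u\|_{H^{1/2}(\Gamma)}\big).
$$

Let $d$ be the signed distance to $\Gamma$, positive in $\Omega^+$. Put $\delta=|d|$, $N_r=\{\delta<r\}$ and $N_r^\pm=N_r\cap\Omega^\pm$. Fix $\rho>0$ so small that $\overline{N_{3\rho}}\subset\Omega$, that $d\in C^2(\overline{N_{3\rho}})$, and that each $x\in N_{3\rho}$ has a unique closest point $x^*\in\Gamma$. Fix $\lambda\in(0,1/2)$ and define
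$$
\|v\|_*=\sup_{0<r\le\rho}r^{-1/2}\|v\|_{N_r},\qquad
\|\psi\|_X=\|\psi\|+\sum_\pm\|\psi\|_{C^{0,\lambda}(\overline{N^\pm_{2\rho}})} .
$$
Let $X$ be the space on which the second norm is finite. The trace inequality on curves parallel to $\Gamma$ gives
$$
\|v\|_*\le C(\|v\|+\|\nabla v\|). \tag{2.2}
$$

The next estimate is classical, even for Lipschitz domains [10]. We include a short proof for our case.

**Lemma 2.2.** *Let $v\in H^1(N^\pm_{2\rho})$ be harmonic, with $v|_\Gamma\in H^1(\Gamma)$. Then*
$$
\|\delta^{1/2}\nabla^2v\|_{N_\rho^\pm}+\sup_{0<r\le\rho}r^{-1/2}\|\nabla v\|_{N_r^\pm}\le C\big(\|v\|_{H^1(\Gamma)}+\|v\|_{H^1(N_{2\rho}^\pm)}\big).
$$

*Proof.* The domain $D=N^\pm_{3\rho/2}$ is of class $C^2$. By interior estimates, $\|v\|_{H^1(\partial D)}$ is bounded by the right-hand side. The harmonic extension $\mathcal Ek$ of a function $k$ on $\partial D$ satisfies
$$
\|\delta\nabla^2\mathcal Ek\|_{N_\rho^\pm}\le C\|k\|_{H^{1/2}(\partial D)},\qquad \|\nabla^2\mathcal Ek\|_{N_\rho^\pm}\le C\|k\|_{H^{3/2}(\partial D)},
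$$
by Caccioppoli's inequality and by $H^2$ regularity [7]. Interpolation with change of weight [2] bounds the first term of the lemma.

On the side under consideration, put
$$
m(t)=\int_{\delta=t}|\nabla v|^2,\qquad \Phi(t)=\int_{\delta=t}\nabla\delta\cdot\nabla|\nabla v|^2 .
$$
Since the curvature is bounded, $|m'-\Phi|\le Cm$. Since $\Delta|\nabla v|^2=2|\nabla^2v|^2$, we have $\Phi(\rho)-\Phi(t)=2\int_{t<\delta<\rho}|\nabla^2v|^2$. Hence
$$
\sup_{0<t\le\rho}m(t)\le m(\rho)+\rho|\Phi(\rho)|+2\|\delta^{1/2}\nabla^2v\|^2_{N_\rho^\pm}+C\|\nabla v\|^2_{N_\rho^\pm}.
$$
Interior estimates control $m(\rho)$ and $\Phi(\rho)$. Integration over $0<t<r$ finishes the proof. ∎

**Lemma 2.3.** *Let $g\in L^2(\Gamma)$ and $z=Sg$. Then*
$$
\|z\|_X+\|\nabla z\|_*+\|\delta^{1/2}\nabla^2z\|\le C\|g\|_\Gamma. \tag{2.3}
$$
*For every real Lipschitz function $F$ with compact support in $N_\rho\setminus\Gamma$,*
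$$
\Big|\int_\Omega F\,\partial_i\partial_jz\Big|\le C\big(\|\delta^{1/2}F\|+\|\delta^{1/2}\nabla F\|\big)\|g\|_\Gamma . \tag{2.4}
$$

*Proof.* The operator $S$ maps $H^{-1/2}(\Gamma)$ into $H^1(\Omega^\pm)$ and $H^{1/2}(\Gamma)$ into $H^2(\Omega^\pm)$. The traces lie in $H^{1/2}(\Gamma)$ and $H^{3/2}(\Gamma)$, respectively. By interpolation,
$$
\|z\|_{H^{3/2}(\Omega^\pm)}+\|z\|_{H^1(\Gamma)}\le C\|g\|_\Gamma .
$$
The Sobolev embedding bounds $\|z\|_X$, and Lemma 2.2 gives the other bounds in $N_\rho$. Outside $N_\rho$ we apply Lemma 2.1 to the product of $z$ with a fixed cutoff function that vanishes near $\Gamma$.

For (2.4), let $\partial,\bar\partial=\frac12(\partial_1\mp i\partial_2)$. The function $Z=\partial_1^2z-i\partial_1\partial_2z$ is holomorphic off $\Gamma$, and $4\,\partial d\,\bar\partial d=1$ in $N_\rho$. Therefore
$$
\int FZ=4\int\bar\partial d\,(F\,\partial d)\,Z=-4\int d\;\bar\partial(F\,\partial d)\,Z .
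$$
Apply the Cauchy–Schwarz inequality and (2.3), take real and imaginary parts, and use $\partial_2^2z=-\partial_1^2z$. ∎

Schauder estimates up to $\Gamma$ are not available for a $C^2$ interface. The following lemma replaces them.

**Lemma 2.4.** *Let $\psi\in X$ and $\phi=A\psi$. In $N_\rho\setminus\Gamma$ the function $\phi$ is $C^2$, and $\nabla^2\phi=\mathbf F+\mathbf R$ with $\mathbf F$ of class $C^1$ and*
$$
\|\phi\|_{H^2(\Gamma)}+\|\mathbf F\|_*+\|\delta^{1/2}\nabla\mathbf F\|_{N_\rho}+\sup_{N_\rho\setminus\Gamma}\delta^{-\lambda}|\mathbf R|\le C\|\psi\|_X .
$$
*In particular $\|\nabla^2\phi\|_*\le C\|\psi\|_X$.*

*Proof.* All norms below are bounded by $C\|\psi\|_X$. Extend $\psi$ from $N_{2\rho}^\pm$ to a compactly supported Hölder function and take its Newton potential. This gives $\phi_0^\pm\in C^{2,\lambda}(\overline\Omega)$ such that $\phi_1=\phi-\phi_0^\pm$ is harmonic in $N^\pm_{2\rho}$. The functions $W^\pm=(\partial_1-i\partial_2)\phi_1$ are holomorphic and belong to $H^1(N_{2\rho}^\pm)$ by Lemma 2.1. We claim that their traces belong to $H^1(\Gamma)$.

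After scaling, $\Gamma$ has length $2\pi$. Let $\gamma(s)\in\mathbb C$ be its counterclockwise arclength parametrization, $\tau=\gamma'$, and $\kappa$ the curvature. In the coordinates $x=\gamma(s)-it\tau(s)$ we have $t=d(x)$, and a holomorphic function $W$ satisfies
$$
(\partial_t+i\partial_s)W=it\kappa\tau W'.
$$
Let $\chi(t)$ be smooth, equal to $1$ for $|t|\le\rho$ and to $0$ for $|t|\ge2\rho$. Then $r^\pm=(\partial_t+i\partial_s)(\chi W^\pm)$ satisfies $r^\pm/t\in L^2$. The Fourier coefficients in $s$ solve $(\chi W_k^\pm)'-k\chi W_k^\pm=r_k^\pm$. Hence, for $\pm k>0$,
$$
|W_k^\pm(0)|=\Big|\int_0^{\pm2\rho}e^{-kt}r_k^\pm(t)\,dt\Big|\le C|k|^{-3/2}\|r_k^\pm/t\|_{L^2}.
$$
Let $\pi_+$ be the projection onto positive frequencies. We have shown that $\pi_+W^+$ and $W^--\pi_+W^-$ belong to $H^1(\Gamma)$.

On $\Gamma$ we have $\tau(\partial_1-i\partial_2)\phi=\partial_s\phi+i\partial_{\mathbf n}\phi$. The jump conditions for $\phi$ therefore give
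$$
W^+-c_+W^--c_-\,b\,\overline{W^-}\in C^1(\Gamma),\qquad c_\pm=\tfrac12\big(1\pm\beta^-/\beta^+\big),\quad b=\bar\tau^2\in C^1(\Gamma). \tag{2.5}
$$
Applying $\pi_+$, we see that $v=\pi_+W^-\in H^{1/2}(\Gamma)$ satisfies $c_+v+c_-\pi_+(b\bar v)\in H^1(\Gamma)$.

For $k\ge1$, the $k$th coefficient of $b\bar v$ is $\sum_{j\ge1}b_{k+j}\bar v_j$. For $0\le\sigma\le1$ we have $k^\sigma\le(k+j)j^{\sigma-1}$. The Minkowski and Cauchy–Schwarz inequalities give
$$
\|\pi_+(b\bar v)\|_{H^\sigma(\Gamma)}\le C\|b\|_{H^1(\Gamma)}\sum_{j\ge1}j^{\sigma-1}|v_j|\le C\|v\|_{H^{\sigma-1/4}(\Gamma)} .
$$
Taking $\sigma=3/4$ and then $\sigma=1$ shows $v\in H^1(\Gamma)$. Thus $W^-\in H^1(\Gamma)$, and $W^+\in H^1(\Gamma)$ by (2.5). This proves the claim.

It follows that $\partial_s\phi\in H^1(\Gamma)$, and that Lemma 2.2 applies to the components of $\nabla\phi_1$. Let $U^\pm(\cdot,t)$ be the mollification of $\nabla^2\phi_0^\pm$ at scale $t$. Then
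$$
|U^\pm-\nabla^2\phi_0^\pm|\le Ct^\lambda\|\psi\|_X,\qquad |\nabla_{x,t}U^\pm|\le Ct^{\lambda-1}\|\psi\|_X .
$$
Since $\delta^{2\lambda-1}$ is integrable, $\mathbf F(x)=\nabla^2\phi_1(x)+U^\pm(x,\delta(x))$ has the required properties. ∎

### 2.2 Cost functional

Let $\alpha>0$, let $u_a<u_b$ be real numbers, and let $f\in L^2(\Omega)$ and $y_d\in X$. Every Hölder continuous $y_d$ is admitted, after decreasing $\lambda$ if necessary. We put
$$
M=\|f\|+\|y_d\|_X+|u_a|+|u_b|,\qquad U_{ad}=\{u\in L^2(\Gamma):u_a\le u\le u_b\}.
$$

**Problem (P).** Minimize $\frac12\|y-y_d\|^2+\frac\alpha2\|u\|_\Gamma^2$ subject to $y=Af+Su$ and $u\in U_{ad}$.

### 2.3 Optimality system

Let $\mathcal P(t)=\min\{u_b,\max\{u_a,t\}\}$. Problem (P) has a unique solution, which is characterized by (see [19, 21])
$$
y^*=Af+Su^*,\qquad p^*=A(y^*-y_d),\qquad\langle\alpha u^*+p^*,u-u^*\rangle\ge0\quad\forall u\in U_{ad}. \tag{2.6}
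$$
The inequality is equivalent to $u^*=\mathcal P(-p^*|_\Gamma/\alpha)$. By Lemma 2.1, $\|u^*\|_{H^1(\Gamma)}\le CM$.

## 3 Numerical approximation

### 3.1 The immersed finite element method

Let $\mathcal T_h$ be a shape-regular, quasi-uniform triangulation of $\Omega$ whose largest diameter $h$ is sufficiently small. **Throughout, the triangles that meet $\Gamma$ have no obtuse angle**, and integrals are evaluated exactly.

We call $\mathcal T_h$ *uniform near $\Gamma$* if its elements meeting $N_\rho$ belong to one triangulation of the plane obtained from a lattice of parallelograms by drawing parallel diagonals. We set
$$
\ell_h=1\ \text{ if $\mathcal T_h$ is uniform near }\Gamma,\qquad \ell_h=|\ln h|^{1/2}\ \text{ otherwise}.
$$
Constants may depend on $\Omega,\Gamma,\rho,\lambda,\alpha,\beta^\pm$ and the mesh regularity. They do not depend on $h$ or on the position of $\Gamma$ in the mesh. The linear nodal interpolant is $I_h$.

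An element is *near* if $\operatorname{dist}(T,\Gamma)\le h$, and *far* otherwise. The unions of the near and far elements are $\Omega_\Gamma$ and $\Omega_0$. There are $O(h^{-1})$ near elements. For each of them, let $B_T$ be the disc of radius $7h$ about a point of $\Gamma$ closest to $T$, and let $\gamma_T=\Gamma\cap B_T$. These discs have bounded overlap.

An edge is *cut* if its endpoints lie strictly on opposite sides of $\Gamma$. On each cut edge we fix a point of $\Gamma$, its cut point. An element with a cut edge is an *interface element*. We label its vertices $V_1,V_2,V_3$ so that $D_2\in V_1V_2$ is a cut point, and $D_3\in V_1V_3$ is either a cut point or the vertex $V_3\in\Gamma$.

By Rolle's theorem, $\nabla d$ is normal to $D_2D_3$ at some point of this segment. Call this normal $\mathbf n_T$, and put
$$
l(x)=(x-D_2)\cdot\mathbf n_T,\qquad T^\pm=T\cap\{\pm l\ge0\}.
$$
Within distance $O(h)$ of $T$ we have $|\nabla d-\mathbf n_T|\le Ch$ and $|l-d|\le Ch^2$. The line $l=0$ separates the vertices as $\Gamma$ does, and $|l|\ge ch$ at one vertex. So $l$ and $d$ have the same sign at every vertex.

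For any other element we put $T^+=T$ or $T^-=T$, according to the side on which its vertices lie. Since $|d-I_hd|\le Ch^2$ near $\Gamma$, we have in all cases
$$
T^\pm\cap\Omega^\mp\subset N_{Ch^2},\qquad|T^\pm\cap\Omega^\mp|\le Ch^3. \tag{3.1}
$$

The conforming element of [15] is built from given nodal values in two steps. First, on each interface element, let $\varphi_T$ be the continuous function that has these nodal values, is affine on $T^\pm$, and satisfies $\beta^+\partial_{\mathbf n_T}\varphi_T^+=\beta^-\partial_{\mathbf n_T}\varphi_T^-$. Second, assign to each cut point the average of the values of the two adjacent functions $\varphi_T$, and interpolate linearly on
$$
K_1=V_1D_2D_3,\qquad K_2=D_2V_2D_3,\qquad K_3=V_2V_3D_3 .
$$
On all other elements the function is affine.

With $s=|V_1D_2|/|V_1V_2|$ and $t=|V_1D_3|/|V_1V_3|$, the three triangles have areas $st|T|$, $(1-s)t|T|$ and $(1-t)|T|$. The last one is absent if $t=1$. The sine of the angle of $K_2$ at $D_2$ is comparable to $t/(s+t)$. As in [15], the auxiliary line $V_2D_3$ is chosen so that no angle approaches $\pi$. This amounts to
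$$
s\le c_0t \tag{3.2}
$$
with a fixed $c_0\ge1$, and it can always be achieved by exchanging the labels 2 and 3.

Each $K_j$ then has an angle whose sine is bounded below. Consequently, every continuous function $v$ that is affine on each $K_j$ satisfies
$$
\|\nabla v\|_{L^\infty(T)}\le C\,\|\text{tangential derivative of }v\|_{L^\infty(\partial T)} . \tag{3.3}
$$

Let $H_h\subset H_0^1(\Omega)$ be the resulting space and $\Pi_h$ the nodal interpolant given by this construction. Let $\omega_T$ be the union of $T$ and its neighbours across cut edges. The role of non-obtuse angles in the next lemma is known, see [11].

**Lemma 3.1.** *The function $\varphi_T$ exists, is unique, and satisfies $|\nabla\varphi_T|\le C|\nabla I_h\varphi_T|$. For $v_h\in H_h$,*
$$
\|\nabla v_h\|_{L^\infty(T)}\le C\|\nabla I_hv_h\|_{L^\infty(\omega_T)}\le Ch^{-1}\|\nabla v_h\|_{\omega_T}. \tag{3.4}
$$

*Proof.* With $l_+=\max(l,0)$, write $\varphi_T=I_h\varphi_T+c\,(l_+-I_hl_+)$. The flux condition reads
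$$
c\,\big(\beta^+(1-\eta)+\beta^-\eta\big)=(\beta^--\beta^+)\,\partial_{\mathbf n_T}I_h\varphi_T,\qquad\eta=\nabla I_hl_+\cdot\nabla l .
$$
For affine $v,w$ we have $\nabla v\cdot\nabla w=\sum_{i<j}k_{ij}(v(V_i)-v(V_j))(w(V_i)-w(V_j))$, with $k_{ij}\ge0$ on a non-obtuse triangle. The map $l\mapsto l_+$ is monotone and 1-Lipschitz, so $0\le\eta\le|\nabla l|^2=1$. This proves the first assertion. Together with (3.3) it gives the first inequality in (3.4).

For the second inequality it suffices to show that the nodal values on an interface element differ by at most $CN$, where $N=\|\nabla v_h\|_T$. On $K_j$ we have $|\nabla v_h|\le|K_j|^{-1/2}N$. One of $K_1,K_2$ has area at least $t|T|/2$. Hence the increments of $v_h$ along $V_1D_2$, $D_2D_3$ and $D_3V_3$ are at most
$$
C(s/t)^{1/2}N,\qquad C(s+t)t^{-1/2}N,\qquad C(1-t)^{1/2}N,
$$
and each of these is at most $CN$ by (3.2). The vertex $V_2$ is reached through $K_3$ if $t\le1/2$. Otherwise the increment along $D_2V_2$ is at most $C((1-s)/t)^{1/2}N\le CN$. ∎

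We need a local form of the interpolation estimates of [15].

**Lemma 3.2.** *Let $T$ be near. Let $v$ be continuous in $B_T$ and $H^2$ on both sides of $\Gamma$, with $\int_{\gamma_T}[\beta\partial_{\mathbf n}v]=0$. Put $m_T(v)=\|\nabla v\|_{B_T}+\|\nabla^2v\|_{B_T}$. Then*
$$
h\|v-\Pi_hv\|_{L^\infty(T)}+\|\nabla(v-\Pi_hv)\|_{L^1(T)}\le Ch^2m_T(v), \tag{3.5}
$$
$$
\|\nabla(v-\Pi_hv)\|_T\le Ch\,m_T(v)+Ch^{1/2}\|\nabla v\|_{B_T}. \tag{3.6}
$$

*Proof.* Write $m=m_T(v)$. After scaling, the sets $B^\pm=B_T\cap\Omega^\pm$ are uniformly bi-Lipschitz images of a half disc. Let $q^\pm$ be affine, with the same mean and mean gradient as $v$ on $B^\pm$. Then $|\nabla q^\pm|\le Ch^{-1}\|\nabla v\|_{B_T}$. The Poincaré, Sobolev and trace inequalities give
$$
\|v-q^\pm\|_{L^\infty(B^\pm)}+\|\nabla(v-q^\pm)\|_{B^\pm}+h^{1/2}\|\nabla(v^\pm-q^\pm)\|_{\gamma_T}\le Chm. \tag{3.7}
$$
In particular $|q^+-q^-|\le Chm$ within distance $O(h^2)$ of $\gamma_T$. We claim that
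$$
h^{-1}|\Pi_hv-q^\pm|+|\nabla(\Pi_hv-q^\pm)|\le Cm\quad\text{on }T^\pm. \tag{3.8}
$$
If $T$ is not an interface element, this follows from the nodal values.

Otherwise let $K\subset\omega_T$ be an element, and let $\mathbf t_K$ be a unit vector normal to $\mathbf n_K$. Average the two jump conditions over $\gamma_T$, and use (3.7) and $|\mathbf n-\mathbf n_K|\le Ch$. This yields
$$
|\nabla(q^+-q^-)\cdot\mathbf t_K|+|\nabla(\beta^+q^+-\beta^-q^-)\cdot\mathbf n_K|\le Cm .
$$
We can therefore change $q^+$ by an affine function of size $O(hm)$ and gradient $O(m)$, so that the pair satisfies the two interface conditions on $K$ exactly. The nodal values of the modified pair differ from those of $v$ by $O(hm)$. Lemma 3.1 now gives $|\nabla(\varphi_K-q^\pm)|\le Cm$ on $K^\pm$.

On the cut edge shared by $T$ and $K$ we have $\Pi_hv-\varphi_T=\frac12(\varphi_K-\varphi_T)$. On uncut edges this difference vanishes. So (3.3) proves (3.8).

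By (3.7) and (3.8), it remains only to estimate the gradient on $T^\pm\cap\Omega^\mp$. There the additional term $|\nabla(q^+-q^-)|\le Ch^{-1}\|\nabla v\|_{B_T}$ occurs, and (3.1) gives the stated bounds. ∎

Let $v$ be $H^1$ on both sides of $\Gamma$ and vanish on $\partial\Omega$. Its Galerkin projection $G_hv\in H_h$ is defined by $a(v-G_hv,v_h)=0$ for all $v_h\in H_h$. We put $A_h=G_hA$.

For $\phi=A\psi$, Lemma 2.1, (2.2) and (3.6) give $\|\nabla(\phi-\Pi_h\phi)\|\le Ch\|\psi\|$. By Green's formula,
$$
(v-G_hv,\psi)=a(v-G_hv,\phi-\Pi_h\phi)-\langle[v],\beta\partial_{\mathbf n}\phi\rangle. \tag{3.9}
$$
Consequently
$$
\|v-G_hv\|\le Ch\|\nabla(v-G_hv)\|+C\|[v]\|_\Gamma, \tag{3.10}
$$
$$
\|(A-A_h)\psi\|+h\|\nabla(A-A_h)\psi\|\le Ch^2\|\psi\|. \tag{3.11}
$$

We turn to the correction for the flux jump [6, 21]. Let $w$ be a bounded measurable function defined everywhere on $\Gamma$. Put $\tilde y_w(x)=w(x^*)d(x)/\beta^-$, and let $\mathbf 1_-$ be the indicator function of $\Omega^-$. Define
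$$
y_{\sigma w}=\mathbf 1_-I_h\tilde y_w-\Pi_h(\mathbf 1_-\tilde y_w)\ \text{ in }\Omega_\Gamma,\qquad y_{\sigma w}=0\ \text{ in }\Omega_0. \tag{3.12}
$$
The first expression vanishes on every element whose interior does not meet $\Gamma$. Hence $y_{\sigma w}$ is a *layer function*, by which we mean a function $\xi$ that is Lipschitz on each of $\Omega^\pm$ and zero in $\Omega_0$. We use the notation
$$
|\xi|_h=h^{-1}\|\xi\|_{L^\infty}+\|\nabla\xi\|_{L^\infty}+h^{-2}\|[\xi]\|_\Gamma,\qquad
\|w\|_{1,h}=\sup_\Gamma|w|+\Big(h^{-1}\sum_{T\text{ near}}(\operatorname{osc}_{\gamma_T}w)^2\Big)^{1/2}.
$$
Note that $\|w\|_{1,h}\le C\|w\|_{H^1(\Gamma)}$.

**Lemma 3.3.** *For near elements $T$,*
$$
h^{-1}\|y_{\sigma w}\|_{L^\infty(T)}+\|\nabla y_{\sigma w}\|_{L^\infty(T)}\le C\sup_{\gamma_T}|w|,\qquad\text{and}\qquad|y_{\sigma w}|_h\le C\|w\|_{1,h}. \tag{3.13}
$$
*If $u\in H^1(\Gamma)$ and $y=Af+Su$, then*
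$$
\|(I-G_h)(y-y_{\sigma w})\|\le Ch^2\big(\|f\|+\|u\|_{H^1(\Gamma)}+\|w\|_{1,h}\big)+Ch^{3/2}\|u-w\|_\Gamma. \tag{3.14}
$$

*Proof.* The nodal values of $\tilde y_w$ in $\omega_T$ are bounded by $Ch\sup_{\gamma_T}|w|$, so (3.4) gives the first estimate. On $\Gamma\cap T$ we have $|I_hd|\le Ch^2$, and therefore
$$
|[y_{\sigma w}]|=|I_h\tilde y_w|\le Ch\operatorname{osc}_{\gamma_T}w+Ch^2\sup_\Gamma|w| .
$$
Summation gives the second estimate.

Let $c$ be the mean of $u$ on $\gamma_T$. Lemma 3.2 applies to $v=y-c\,\mathbf 1_-d/\beta^-$, and on $T$
$$
y-y_{\sigma w}-\Pi_hy=(v-\Pi_hv)+\frac c{\beta^-}\mathbf 1_-(d-I_hd)-y_{\sigma(w-c)} .
$$
Moreover $\sup_{\gamma_T}|w-c|\le\operatorname{osc}_{\gamma_T}w+Ch^{-1/2}\|u-w\|_{\gamma_T}$. The $L^2(T)$ norm of the gradient of the left-hand side is thus at most
$$
C\big(h\,m_T(y)+h^{1/2}\|\nabla y\|_{B_T}+h^{3/2}|c|+h\operatorname{osc}_{\gamma_T}w+h^{1/2}\|u-w\|_{\gamma_T}\big).
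$$
Sum the squares, use (2.2), and add the standard estimate on far elements. Céa's lemma, (3.10) and (3.13) then give (3.14). ∎

### 3.2 Discretization of the optimal control problem

Divide $\Gamma$ into half-open arcs $\Gamma^i$ of length at most $Ch$, for instance at its intersections with the mesh. Their chords $\Gamma_h^i$ form $\Gamma_h$. Let $U_h$ be the space of functions that are constant on each arc, which we also regard as functions on $\Gamma_h$. Put
$$
\langle u_h,v\rangle_h=\sum_iu_h|_{\Gamma^i}\int_{\Gamma_h^i}v .
$$
We use three operators with values in $U_h$. On $\Gamma^i$, the function $R_hv$ is the value of $v$ at the midpoint of $\Gamma^i$, $P_hv$ is its mean over $\Gamma^i$, and $\overline P_hv$ is its mean over $\Gamma_h^i$.

**Problem (P$_h$).** Find $y_h^*\in y_{\sigma w}+H_h$, $p_h^*\in H_h$ and $u_h^*\in U_h$ such that
$$
a(y_h^*,v_h)=(f,v_h)+\langle u_h^*,v_h\rangle_h\quad\forall v_h\in H_h, \tag{3.15}
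$$
$$
p_h^*=A_h(y_h^*-y_d),\qquad u_h^*=\mathcal P(-\overline P_hp_h^*/\alpha). \tag{3.16}
$$
The postprocessed control is $\tilde u_h^*=\mathcal P(-p_h^*|_\Gamma/\alpha)$. We treat three choices of $w$:

- $w=u^*$, which is the choice written in [21, Theorem 3.4];
- $w=u_h^*$, its computable counterpart;
- $w=0$, which omits the correction.

For fixed $w$, (3.15)–(3.16) is the optimality system for minimizing $\frac12\|y_h-y_d\|^2+\frac\alpha2\|u_h\|^2_{\Gamma_h}$ over $U_h\cap U_{ad}$, so it has a unique solution. For $w=u_h^*$, the map $p_h\mapsto u_h\mapsto y_h\mapsto A_h(y_h-y_d)$ is continuous on $H_h$ and has bounded range. Brouwer's theorem gives a solution. Our estimates hold for every solution.

**Remark 3.4.** In [21], both interpolants in (3.12) are denoted by $I_h$. We take the second one to be the immersed interpolant, so that the flux jump of $y_{\sigma w}$ approximates $w$. The estimates for the control and the adjoint state use only (3.13), and so they hold under either reading.

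## 4 A priori error estimates

We first record some bounds for $A_h$ on the interface.

**Lemma 4.1.** *Let $\psi\in L^2(\Omega)$, $v_h=A_h\psi$ and $u_h\in U_h$. Then*
$$
\|v_h\|_{H^1(\Gamma)}+\|\overline P_hv_h\|_{1,h}+h^{-2}\|\overline P_hv_h-P_hv_h\|_\Gamma\le C\|\psi\|,
$$
$$
|\langle u_h,v_h\rangle_h-\langle u_h,v_h\rangle|\le Ch^2\|u_h\|_\Gamma\|\psi\| .
$$

*Proof.* For near $T$, let $L_T$ be the maximum of $|\nabla v_h|$ over the near elements within distance $C_1h$ of $T$, where $C_1$ is large and fixed. By (3.4), (3.11) and (2.2),
$$
h\sum_TL_T^2\le Ch^{-1}\|\nabla v_h\|^2_{\Omega_\Gamma}\le C\|\psi\|^2 .
$$
Parametrize an arc and its chord proportionally to arclength. Corresponding points are $O(h^2)$ apart. Hence on $\gamma_T$
$$
|\partial_sv_h|+h^{-1}|\overline P_hv_h-v_h|+h^{-2}|\overline P_hv_h-P_hv_h|\le CL_T .
$$
Together with $\|v_h\|_\Gamma\le C\|\psi\|$ and $H^1(\Gamma)\subset L^\infty(\Gamma)$, this gives the first assertion. The second follows because $|\Gamma_h^i|/|\Gamma^i|=1+O(h^2)$. ∎

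Our main result is the following.

**Theorem 4.2.** *Let $\Gamma\in C^2$, $f\in L^2(\Omega)$ and $y_d\in X$, and let the mesh be as in Section 3.1. For each of the three choices of $w$, every solution of* (P$_h$) *satisfies*
$$
\|u^*-\tilde u_h^*\|_{L^2(\Gamma)}+\|p^*-p_h^*\|_{L^2(\Gamma)}+\|p^*-p_h^*\|_{L^2(\Omega)}\le Ch^2\ell_hM. \tag{4.1}
$$
*For $w=u^*$ and for $w=u_h^*$, we also have*
$$
\|y^*-y_h^*\|_{L^2(\Omega)}\le Ch^2\ell_hM. \tag{4.2}
$$
*For $w=0$, the state error is at most $Ch^{3/2}M$, and (4.2) holds after (3.15) is solved once more with the computed control and with $w=u_h^*$.*

*In particular, if the mesh is uniform near $\Gamma$, the right-hand sides of (4.1) and (4.2) are $Ch^2M$.*

The proof rests on four lemmas. In the first three, $g\in L^2(\Gamma)$, $\xi$ is a layer function, and
$$
z=Sg,\qquad z_h=G_h(z-\xi),\qquad\theta=(I_hz-z_h)|_{\Omega_0},\qquad\mu=\|g\|_\Gamma+|\xi|_h .
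$$
Let $\mathcal E_0$ be the set of edges shared by two far elements. For $E\in\mathcal E_0$, let $Q_E$ be the union of these two elements and $\delta_E=\operatorname{dist}(E,\Gamma)$. Then $\delta$ is comparable to $\delta_E$ on $Q_E$. For a piecewise linear function $v$, let $J_E(v)$ be the sum of its two outward normal derivatives on $E$.

**Lemma 4.3.** *We have*
$$
h^{-1}\|z-\xi-z_h\|+\|\nabla z_h\|_{N_{4h}}+\|\nabla\theta\|_{\Omega_0}\le Ch^{1/2}\mu, \tag{4.3}
$$
$$
\sum_{E\in\mathcal E_0}\delta_EJ_E(z_h)^2\le C\mu^2. \tag{4.4}
$$

*Proof.* Let $v_h\in H_h$ have the nodal values of the Scott–Zhang interpolant of $z$. On elements within distance $2h$ of $\Gamma$, use (3.4) and the local $H^1$ stability of that interpolant. Elsewhere use its $H^2$ error estimate. By (2.3),
$$
\|\nabla(z-v_h)\|\le C\|\nabla z\|_{N_{7h}}+Ch\|\nabla^2z\|_{\{\delta>h\}}\le Ch^{1/2}\mu .
$$
Also $\|\nabla\xi\|\le Ch^{1/2}\mu$. Céa's lemma and (3.10) give
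$$
\|z-\xi-z_h\|+h\|\nabla(z-\xi-z_h)\|\le Ch^{3/2}\mu .
$$
On far elements, (2.3) yields
$$
\|z-I_hz\|_{\Omega_0}+h\|\nabla(z-I_hz)\|_{\Omega_0}\le Ch^{3/2}\mu,\qquad\|\delta^{1/2}\nabla(z-I_hz)\|_{\Omega_0}\le Ch\mu .
$$
These bounds imply (4.3), and also $\|\theta\|_{\Omega_0}\le Ch^{3/2}\mu$.

Let $\omega=I_h\max(\delta-2h,0)$. It vanishes on $\Omega_\Gamma$ and satisfies $|\nabla\omega|\le C$ and $|\omega-\delta|\le Ch$. The function $I_h(\omega\theta)$, extended by zero, belongs to $H_h$. On each far element $\omega\theta$ is quadratic, with second derivatives bounded by $C|\nabla\theta|$. Hence
$$
\nabla I_h(\omega\theta)=\omega\nabla\theta+\mathbf r,\qquad\|\mathbf r\|_{\Omega_0}\le C\big(\|\theta\|_{\Omega_0}+h\|\nabla\theta\|_{\Omega_0}\big)\le Ch^{3/2}\mu .
$$
Galerkin orthogonality with this test function gives
$$
\int_{\Omega_0}\beta\omega|\nabla\theta|^2=-\int_{\Omega_0}\beta\omega\nabla(z-I_hz)\cdot\nabla\theta-\int_{\Omega_0}\beta\nabla(z-z_h)\cdot\mathbf r
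\le Ch\mu\|\omega^{1/2}\nabla\theta\|_{\Omega_0}+Ch^2\mu^2 .
$$
With (4.3) we obtain $\|\delta^{1/2}\nabla\theta\|_{\Omega_0}\le Ch\mu$. Finally, the Bramble–Hilbert lemma gives
$$
|J_E(z_h)|\le C\|\nabla^2z\|_{Q_E}+Ch^{-1}\|\nabla\theta\|_{Q_E},
$$
and (4.4) follows from (2.3). ∎

Suppose now that the mesh is uniform near $\Gamma$, and fix one of its three edge directions. Near $\Gamma$, the sets $Q=Q_E$ for the edges of this direction form a tiling by parallelograms
$$
Q=x_Q+[0,1]\mathbf b_1+[0,1]\mathbf b_2,
$$
where $E$ joins $x_Q+\mathbf b_1$ to $x_Q+\mathbf b_2$. Put
$$
\square_Qv=v(x_Q)-v(x_Q+\mathbf b_1)-v(x_Q+\mathbf b_2)+v(x_Q+\mathbf b_1+\mathbf b_2).
$$
For continuous piecewise linear $v$,
$$
J_E(v)=-\frac{|E|}{|Q|}\,\square_Qv. \tag{4.5}
$$
Indeed, both sides vanish for affine functions, and they agree for the hat function at $x_Q$. We write $F_Q$ for the mean of $F$ over $Q$.

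**Lemma 4.4.** *Let the mesh be uniform near $\Gamma$, and let $F$ be Lipschitz with support in $\{10h\le\delta\le\rho/2\}$. Then*
$$
\Big|\sum_QF_Q\,\square_Qz_h-\frac1{|Q|}\int_\Omega F\,\mathbf b_1^T\nabla^2z\,\mathbf b_2\Big|\le Ch^{1/2}\mu\|\nabla F\| .
$$

*Proof.* All parallelograms that occur below lie in $\Omega_0\cap N_\rho$. We have $\square_Qz_h=\square_Qz-\square_Q\theta$ and $\square_Qz=|Q|^{-1}\int_Q\mathbf b_1^T\nabla^2z\,\mathbf b_2$. Thus $\sum_QF_Q\square_Qz$ differs from the integral term by at most
$$
C\sum_Q\|F-F_Q\|_Q\|\nabla^2z\|_Q\le Ch\|\nabla F\|\,\|\nabla^2z\|_{\Omega_0}\le Ch^{1/2}\mu\|\nabla F\| .
$$
Summation by parts gives
$$
\sum_QF_Q\,\square_Q\theta=\sum_Q(F_{Q-\mathbf b_1}-F_Q)\big(\theta(x_Q+\mathbf b_2)-\theta(x_Q)\big).
$$
The two factors are bounded by $C\|\nabla F\|_{Q\cup(Q-\mathbf b_1)}$ and $C\|\nabla\theta\|_Q$. Now use (4.3). ∎

The next lemma is the central estimate.

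**Lemma 4.5.** *For $\psi\in X$,*
$$
|(z-\xi-z_h,\psi)|\le Ch^2\ell_h\,\mu\,\|\psi\|_X, \tag{4.6}
$$
$$
\|(A-A_h)\psi\|_\Gamma\le Ch^2\ell_h\|\psi\|_X. \tag{4.7}
$$

*Proof.* For $\xi=0$ we have $(z-z_h,\psi)=\langle g,(A-A_h)\psi\rangle$, so (4.7) follows from (4.6). Let $\|\psi\|_X=1$, $\phi=A\psi$ and $e=\phi-\Pi_h\phi$. By (3.9),
$$
(z-\xi-z_h,\psi)=\langle g,e\rangle-a(\xi,e)+\langle[\xi],\beta\partial_{\mathbf n}\phi\rangle-a(z_h,e). \tag{4.8}
$$

*Step 1: the near elements.* Lemma 2.4 and (2.2) give $\sum_Tm_T(\phi)^2\le Ch$, and hence $\sum_Tm_T(\phi)\le C$. By (3.5),
$$
\|e\|_\Gamma+\|\nabla e\|_{L^1(\Omega_\Gamma)}\le Ch^2 .
$$
So the first three terms in (4.8) are bounded by $Ch^2\mu$. By (3.4), (3.5) and (4.3),
$$
\Big|\int_{\Omega_\Gamma}\beta\nabla z_h\cdot\nabla e\Big|\le Ch\sum_T\|\nabla z_h\|_{\omega_T}m_T(\phi)\le Ch^2\mu .
$$

*Step 2: reduction to a sum over edges.* On a far element $T$, the function $z_h$ is affine and $e=\phi-I_h\phi$. We integrate by parts on each such $T$. For its edges,
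$$
\Big|\int_Ee\Big|\le Ch^2\|\nabla^2\phi\|_T. \tag{4.9}
$$
Edges on $\partial\Omega$ contribute nothing. Edges shared with a near element contribute at most
$$
Ch\|\nabla^2\phi\|_{N_{4h}}\|\nabla z_h\|_{N_{4h}}\le Ch^2\mu .
$$
It remains to bound
$$
\Sigma=\sum_{E\in\mathcal E_0}\beta J_E(z_h)\int_Ee .
$$
By (4.4) and (4.9), $|\Sigma|\le Ch^2\mu\|\delta^{-1/2}\nabla^2\phi\|_{\{\delta>h\}}$. By Lemmas 2.1 and 2.4, each dyadic layer $\{r<\delta\le2r\}$ contributes at most $C$ to the square of the last norm. This proves (4.6) with $\ell_h=|\ln h|^{1/2}$.

*Step 3: expansion on a uniform mesh.* Let $\chi$ be the function of $\delta$ that is $0$ outside $[10h,\rho/2]$, is $1$ on $[20h,\rho/4]$, and is linear in between. For an edge direction with unit vector $\mathbf t$, put $F=\chi\,\mathbf t^T\mathbf F\mathbf t$, with $\mathbf F$ from Lemma 2.4. Then
$$
\|F\|_*+\|\delta^{1/2}\nabla F\|\le C,\qquad\|\nabla F\|\le Ch^{-1/2}. \tag{4.10}
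$$
Here the term containing $\nabla\chi$ is bounded by $Ch^{-1/2}\|\mathbf F\|_{N_{20h}}+C\|\mathbf F\|_{N_\rho}\le C$.

Define the remainder $r_E$ by
$$
\int_Ee=-\frac{|E|^3}{12}F_{Q_E}+r_E, \tag{4.11}
$$
where $F$ belongs to the direction of $E$. The first term is zero if $\chi=0$ on $Q_E$. We claim that
$$
\sum_{E\in\mathcal E_0}\delta_E^{-1}r_E^2\le Ch^4. \tag{4.12}
$$

Suppose that $\chi=1$ on $Q_E$. The error formula of the trapezoidal rule is
$$
\int_Ee=-\frac12\int_0^{|E|}s(|E|-s)\,\mathbf t^T(\mathbf F+\mathbf R)\mathbf t\,ds .
$$
The trace and Poincaré inequalities give $|r_E|\le Ch^3(\|\nabla\mathbf F\|_{Q_E}+\delta_E^\lambda)$. Since $h^2\delta_E^{-1}\le\delta_E$, these edges contribute to (4.12) at most
$$
Ch^4\int_{N_\rho}\big(\delta|\nabla\mathbf F|^2+\delta^{2\lambda-1}\big)\le Ch^4 .
$$

For all other edges, $Q_E$ lies in $N_{23h}$ or in $\{\delta>\rho/8\}$. By (4.9), $|r_E|\le Ch^2(\|\nabla^2\phi\|_{Q_E}+\|F\|_{Q_E})$. In the first region we use $\delta_E\ge h$ and the bounds for $\|\nabla^2\phi\|_*$ and $\|F\|_*$. In the second we use the $L^2(\Omega)$ bounds. This proves (4.12). By (4.4), the remainders contribute at most $Ch^2\mu$ to $\Sigma$.

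*Step 4: the leading term.* By (4.5) and (4.11), each of the three directions contributes
$$
\frac{|E|^4}{12|Q|}\sum_Q(\beta F)_Q\,\square_Qz_h,\qquad\text{where }\ \frac{|E|^4}{|Q|}\le Ch^2 .
$$
By Lemma 4.4 and (4.10), the sum differs from $|Q|^{-1}\int\beta F\,\mathbf b_1^T\nabla^2z\,\mathbf b_2$ by at most $C\mu$. By (2.4) and (4.10), this expression is also at most $C\mu$ in modulus. Hence $|\Sigma|\le Ch^2\mu$. ∎

The last lemma makes an assumption on the active set unnecessary. Its proof uses the one-dimensional case of the truncation property in [18].

**Lemma 4.6.** *Let $q\in H^2(\Gamma)$ and $u=\mathcal P(q)$. Then $\|S(u-R_hu)\|\le Ch^2\|q\|_{H^2(\Gamma)}$.*

*Proof.* Let $\Phi$ be smooth and convex with $0\le\Phi'\le1$. Since $\Gamma$ is closed,
$$
0\le\int_\Gamma\Phi''(q)(q')^2=-\int_\Gamma\Phi'(q)q'' .
$$
Hence $\|(\Phi\circ q)''\|_{L^1(\Gamma)}\le2\|q''\|_{L^1(\Gamma)}$. The error estimate of the midpoint rule gives
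$$
\sum_i\Big|\int_{\Gamma^i}\big(\Phi(q)-R_h\Phi(q)\big)\Big|\le Ch^2\|q''\|_{L^1(\Gamma)} .
$$
By uniform approximation this holds for $\Phi(t)=(t-c)_+$. It then holds for $\mathcal P(t)=u_a+(t-u_a)_+-(t-u_b)_+$.

For $v=A\psi$ we obtain
$$
|(S(u-R_hu),\psi)|\le|\langle u-R_hu,v-R_hv\rangle|+\sup_\Gamma|v|\sum_i\Big|\int_{\Gamma^i}(u-R_hu)\Big|\le Ch^2\|q\|_{H^2(\Gamma)}\|v\|_{H^1(\Gamma)} .
$$
Since $\|v\|_{H^1(\Gamma)}\le C\|\psi\|$, the lemma follows. ∎

*Proof of Theorem 4.2.* Put $\xi=y_{\sigma w}$ and $\varepsilon=h^2\ell_hM$. We introduce the intermediate functions
$$
\bar y=Af+Su_h^*,\qquad\bar p=A(\bar y-y_d),\qquad\bar u=\mathcal P(-\bar p|_\Gamma/\alpha).
$$
Since $|u_h^*|\le M$, Lemmas 2.1, 2.3 and 2.4 give $\|\bar y-y_d\|_X+\|\bar p\|_{H^2(\Gamma)}\le CM$.

*Step 1: the state for the discrete control.* Equation (3.15) means that
$$
y_h^*=\xi+G_h(\bar y-\xi)+\zeta_h, \tag{4.13}
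$$
where $\zeta_h\in H_h$ solves $a(\zeta_h,v_h)=\langle u_h^*,v_h\rangle_h-\langle u_h^*,v_h\rangle$. Taking $v_h=A_h\zeta_h$ and using Lemma 4.1, we get $\|\zeta_h\|\le Ch^2M$.

Since $|w|\le M$, the first estimate in (3.13) and (4.13) give $\|y_h^*\|\le CM$. Lemma 4.1 and (3.16) then show $\|u_h^*\|_{1,h}\le CM$. Thus $\|w\|_{1,h}+|\xi|_h\le CM$ for all three choices of $w$. Now
$$
\eta:=\bar y-y_h^*=(I-G_h)(Su_h^*-\xi)+(A-A_h)f-\zeta_h .
$$
By (4.3), (4.6) and (3.11),
$$
\|\eta\|\le Ch^{3/2}M,\qquad|(\eta,\psi)|\le C\varepsilon\|\psi\|_X\quad\forall\psi\in X. \tag{4.14}
$$

*Step 2: the adjoint state.* We have $\bar p-p_h^*=(A-A_h)(\bar y-y_d)+A_h\eta$. The first term is bounded by (4.7) and (3.11).

For the second term, let $\|g\|_\Gamma+\|\psi\|\le1$ and $Z=Sg+A\psi$. Then $\|Z\|_X\le C$, and $\|Z-G_hZ\|\le Ch^{3/2}$ by (4.3) and (3.11). Hence (4.14) gives
$$
|\langle g,A_h\eta\rangle+(\psi,A_h\eta)|=|(\eta,G_hZ)|\le|(\eta,Z)|+\|\eta\|\,\|Z-G_hZ\|\le C\varepsilon .
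$$
We conclude that
$$
\|\bar p-p_h^*\|_\Gamma+\|\bar p-p_h^*\|\le C\varepsilon. \tag{4.15}
$$

*Step 3: the control.* Since $R_h\bar u=\mathcal P(-R_h\bar p/\alpha)$, Lemma 4.1, (4.15) and the midpoint rule give
$$
\alpha\|u_h^*-R_h\bar u\|_\Gamma\le\|(\overline P_h-P_h)p_h^*\|_\Gamma+\|P_h(p_h^*-\bar p)\|_\Gamma+\|(P_h-R_h)\bar p\|_\Gamma\le C\varepsilon .
$$
With Lemma 4.6 we obtain
$$
\|S(u_h^*-\bar u)\|\le C\varepsilon,\qquad\|u_h^*-\bar u\|_\Gamma\le ChM. \tag{4.16}
$$
The definition of $\bar u$ implies $\langle\alpha\bar u+\bar p,u^*-\bar u\rangle\ge0$. We add (2.6) with $u=\bar u$ and use $\bar p-p^*=AS(u_h^*-u^*)$. This gives
$$
\alpha\|u^*-\bar u\|_\Gamma^2\le\big(S(u_h^*-u^*),S(u^*-\bar u)\big)\le\big(S(u_h^*-\bar u),S(u^*-\bar u)\big)\le C\varepsilon\|u^*-\bar u\|_\Gamma .
$$
Therefore
$$
\|S(u_h^*-u^*)\|\le C\varepsilon,\qquad\|u_h^*-u^*\|_\Gamma\le ChM. \tag{4.17}
$$
In particular $\|\bar p-p^*\|_{H^1(\Omega)}\le C\varepsilon$. Together with (4.15) and the Lipschitz continuity of $\mathcal P$, this proves (4.1).

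*Step 4: the state.* By (4.13),
$$
y_h^*-y^*=G_hS(u_h^*-u^*)-(I-G_h)(y^*-\xi)+\zeta_h .
$$
By (4.3) and (4.17), the norm of the first term is at most
$$
\|S(u_h^*-u^*)\|+Ch^{3/2}\|u_h^*-u^*\|_\Gamma\le C\varepsilon .
$$
Using (3.14), we arrive at
$$
\|y^*-y_h^*\|\le C\varepsilon+Ch^{3/2}\|u^*-w\|_\Gamma .
$$
This step uses only (3.15), (4.17) and $\|w\|_{1,h}\le CM$, so it also applies to the recomputed state. In view of (4.17), all assertions on the state follow. ∎

In the variational discretization [9], the control is sought in $U_{ad}$. The pairing $\langle\cdot,\cdot\rangle_h$ in (3.15) is replaced by $\langle\cdot,\cdot\rangle$, and the last equation of (3.16) becomes $u_h^*=\mathcal P(-p_h^*|_\Gamma/\alpha)$. Solutions exist for the same reasons as before.

**Theorem 4.7.** *Under the assumptions of Theorem 4.2, all its conclusions hold for the variational discretization, with $\tilde u_h^*=u_h^*$.*

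*Proof.* In Step 1 we now have $\zeta_h=0$, and $\|u_h^*\|_{1,h}\le C\|u_h^*\|_{H^1(\Gamma)}\le CM$ by Lemma 4.1. Step 2 is unchanged. Estimate (4.15) gives $\|u_h^*-\bar u\|_\Gamma\le C\varepsilon$, which implies (4.16). The rest of the proof is unchanged. ∎

## 5 An example

We show analytically that the estimates are sharp. Let $\Omega=(-4,4)^2$. Let $\Gamma$ be a $C^2$ Jordan curve with $\Gamma\cap[-2,2]^2=[-2,2]\times\{0\}$, and with $\Omega^+$ above this segment. The numbers $\alpha,\beta^\pm>0$ are arbitrary.

Take $\chi\in C_c^\infty(-2,2)$ with $\chi=1$ on $[-3/2,3/2]$. Put $b(x_1)=x_1^2\chi(x_1)$ and
$$
p^*=\chi(x_2)\Big(b(x_1)-\tfrac12x_2^2\big(b''(x_1)+\chi(x_1)/\beta\big)\Big),\qquad\psi=-\beta\Delta p^* .
$$
The function $p^*$ is $C^1$ and $\partial_{\mathbf n}p^*=0$ on $\Gamma$, so $p^*=A\psi$. For $|x_2|\le3/2$,
$$
\psi=\chi(x_1)+\tfrac12x_2^2\big(\beta b''''(x_1)+\chi''(x_1)\big).
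$$
Thus $\psi$ is Lipschitz in $\Omega$ and equals $1$ on $[-3/2,3/2]^2$. Set
$$
u^*=-p^*|_\Gamma/\alpha,\quad u_b=-u_a=1+\max|u^*|,\quad f=1,\quad y^*=Af+Su^*,\quad y_d=y^*-\psi .
$$
Then $y_d\in C^{0,\lambda}(\overline\Omega)$ and (2.6) holds.

**Theorem 5.1.** *For these data, both discretizations of the control and all three choices of $w$, there is $c>0$ such that the following holds for small $h$.*

1. *On every mesh as in Section 3.1, each of the four errors in (4.1) and (4.2) is at least $ch^2$.*
2. *If $\Omega$ is divided into equal squares of diameter $h$, their diagonals can be chosen so that*
$$
\alpha\|u^*-\tilde u_h^*\|_\Gamma=\|p^*-p_h^*\|_\Gamma\ge ch^2|\ln h|^{1/2}.
$$

Special meshes have been used before to show that the logarithm in maximum norm estimates is necessary, see Haverkamp [8] and Kopteva [12]. The dependence of the error on the pattern of the triangulation is also studied in [13].

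*Proof.* **Case 1.** On $[-1,1]\times\{0\}$ we have $p^*=x_1^2=-\alpha u^*$, while $p_h^*$ and $\tilde u_h^*$ are piecewise affine with $O(h^{-1})$ pieces. On an interval of length $L$, the squared $L^2$ distance of $x_1^2$ from the affine functions is $L^5/180$. By convexity, the sum over the pieces is at least $ch^4$.

In a fixed disc compactly contained in $(-1,1)\times(0,1)$, both $y^*$ and $p^*$ are smooth and have Laplacian $-1/\beta^+$. By Taylor's formula, their $L^2(T)$ distance from the affine functions is at least $ch^2|T|^{1/2}$ for every element in this disc. Summation proves the first assertion.

**Case 2.** Let $\mathcal K$ be the set of numbers $k=2^j\pi$ in $[h^{-1/2},h^{-3/4}]$. Its cardinality $m$ is comparable to $|\ln h|$. Put
$$
g=\chi(x_1)\sum_{k\in\mathcal K}\sin kx_1
$$
on the segment $[-2,2]\times\{0\}$, and $g=0$ elsewhere on $\Gamma$. Orthogonality and integration by parts give
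$$
\|g\|_\Gamma\le Cm^{1/2},\qquad|\langle g,v\rangle|\le Ch^{1/2}\|v\|_{H^1(\Gamma)}. \tag{5.1}
$$
The function
$$
z_0=\frac{\chi(x_1)\chi(x_2)}{\beta^++\beta^-}\sum_{k\in\mathcal K}k^{-1}e^{-k|x_2|}\sin kx_1
$$
has flux jump $g$, and $\|\Delta z_0\|\le C\sum_kk^{-1/2}\le C$. By Lemma 2.1, $z=Sg$ satisfies $\|\nabla^2(z-z_0)\|\le C$.

Take a nonzero $\vartheta\in C_c^\infty(1,2)$ with $0\le\vartheta\le1$. Put
$$
F=-\cos^2(\pi x_1/2)\sum_{k\in\mathcal K}\vartheta(kx_2)\cos kx_1\quad\text{for }|x_1|\le1,
$$
and $F=0$ otherwise. The summands have disjoint supports contained in $\{h^{3/4}\le x_2\le2h^{1/2}\}$. Hence $|F|\le1$ and $\|\nabla F\|\le Ch^{-3/8}$.

For $k,k'\in\mathcal K$, the integral $\int_{-1}^1\cos^2(\pi x/2)\cos kx\cos k'x\,dx$ equals $1/2$ if $k=k'$ and $0$ otherwise. Therefore
$$
\int_\Omega F\,\partial_1\partial_2z_0=\frac m{2(\beta^++\beta^-)}\int_1^2\vartheta(t)e^{-t}\,dt .
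$$

Start from the uniform mesh whose diagonals all have slope $-1$, and let $z_h=G_hz$. Let $\mathcal Q$ be the set of squares that meet the support of $F$. By Lemma 4.4, for small $h$,
$$
\sum_{Q\in\mathcal Q}|\square_Qz_h|\ge\sum_QF_Q\,\square_Qz_h\ge cm-C-Ch^{1/8}m^{1/2}\ge\frac c2\,m. \tag{5.2}
$$

Now change the diagonals of some squares in $\mathcal Q$. These squares are far from $\Gamma$, and the stiffness matrix of a square does not depend on its diagonal. The load vector given by $\langle g,\cdot\rangle$ is also unchanged. So the nodal values of $z_h$ remain the same.

On the other hand, changing the diagonal of $Q$ changes $\int_Qz_h$ by $|Q|\,\square_Qz_h/6$. We have $\langle g,A_h\psi\rangle=(z_h,\psi)$, and $\psi=1$ on $\mathcal Q$. Form one mesh by changing the squares with $\square_Qz_h>0$, and a second one by changing those with $\square_Qz_h<0$. By (5.2), the two values of $\langle g,A_h\psi\rangle$ differ by at least $ch^2m$. On one of the two meshes, therefore,
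$$
|\langle g,(A-A_h)\psi\rangle|\ge ch^2m .
$$

On this mesh, write $p^*-p_h^*=(A-A_h)\psi+A_h(y^*-y_h^*)$. By (5.1), Lemma 4.1 and Theorems 4.2 and 4.7,
$$
|\langle g,A_h(y^*-y_h^*)\rangle|\le Ch^{1/2}\|y^*-y_h^*\|\le Ch^2 .
$$
Dividing by $\|g\|_\Gamma\le Cm^{1/2}$, we obtain $\|p^*-p_h^*\|_\Gamma\ge ch^2m^{1/2}$.

Finally, $p^*-p_h^*$ is bounded in $H^1(\Gamma)$ and tends to zero in $L^2(\Gamma)$, so it tends to zero uniformly on $\Gamma$. For small $h$ the projection is thus inactive, and $\tilde u_h^*=-p_h^*/\alpha$. ∎

## 6 Conclusion

For the planar Neumann interface control problem with a $C^2$ interface and a Hölder continuous desired state, the conforming IFEM converges with order two on non-obtuse uniform meshes. This is the rate observed in the computations of [21]. It holds for postprocessing and for variational discretization, whatever the structure of the active set. The control and the adjoint state reach this order even without the flux jump correction. On general quasi-uniform meshes that are non-obtuse at the interface, the worst-case rate for the control is exactly $h^2|\ln h|^{1/2}$. We have not tracked the dependence of the constants on $\beta^+/\beta^-$, and three-dimensional problems are not treated.
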